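# Data-Adaptive Factor Models in Short Panels: Root-$N$ Estimation Using All Quantile Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper studies the estimation of common factors that drive the whole distribution of a panel with $N$ units and a fixed number $T$ of periods. Each unit has its own unknown loading function of the quantile level, so the incidental parameters are infinite-dimensional. For two or more shape factors, we find every moment condition that is free of these loadings. We then give a necessary and sufficient condition for regular $\sqrt N$ estimation of the factors from finitely many periods, and construct such an estimator. As $T$ grows, its asymptotic variance tends to the Cramér–Rao bound of an oracle who knows every loading function. With $r$ factors, of which $d$ affect the shape, $\max(2r+2,\,d^2+d+1)$ periods and four moments suffice for sufficiently heterogeneous loadings. Both the order $d^2$ and the fourth moment are necessary in general. If the factor structure is imposed at only finitely many quantile levels, no regular estimator exists for any $T$.

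## 1 Introduction

A factor model summarizes a large panel by a few latent series. When these series move the mean, they can be recovered at rate $\sqrt N$ even if $T$ stays fixed (Anderson and Rubin, 1956; Ahn et al., 2013). Factors that move only the spread or shape of the data need other tools. The quantile factor model of Chen et al. (2021) finds them one quantile level at a time; see also Ando and Bai (2020) and, for dependent errors, Liu (2026). The data-adaptive factor model (DAFM) of Park and Oh (2025) and the universal factor model of Chen and Feng (2025) pool the levels. Their factors are common to all levels, and their loadings vary with the level.

These methods estimate each unit's loadings from $T$ observations, so they face the incidental parameter problem. Park and Oh (2025) obtain the rate $\min(\sqrt N,\sqrt T)$, as for a single quantile. Their limit distribution, like those of Chen et al. (2021) and Chen and Feng (2025), requires $N$ and $T$ to be of the same order. This leaves open how much is gained by modeling the entire distribution. We show that it can remove the incidental parameter problem. If all quantiles are linear in the factors, the $p$th moment of each unit is a polynomial of degree $p$ in the factors. It can therefore be interpolated without bias from other periods, and no loading has to be estimated consistently.

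Earlier fixed-$T$ results restrict the heterogeneity. Chen et al. (2023) take the loadings to be functions of observed characteristics, while Arellano and Bonhomme (2016) and Freyberger (2018) use finite-dimensional effects. For observed regressors, Rosen (2012) and Khan and Tamer (2026) study what quantile restrictions identify. Arellano et al. (2026) derive a bias of order $1/T$, which vanishes when the slope is constant across levels. We know of no fixed-$T$ theory for latent shape factors with unrestricted loading functions.

Several of our tools have a history. The polynomial structure of the moments is the consistency condition of Helgason (1965) and Ludwig (1966). It was used for random coefficients by Beran and Hall (1992), and for tomography with unknown angles by Goncharov (1988) and Basu and Bresler (2000). The search for moments free of fixed effects follows Bonhomme (2012), and our negative results are in the spirit of Chamberlain (2010). The use of other periods as instruments goes back to Madansky (1964).

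The contributions are as follows. First, we describe all loading-free moment conditions (Theorem 1). Second, in our main result, we determine exactly when finitely many periods allow regular $\sqrt N$ estimation, and we show that the variance then approaches the oracle bound (Theorem 2). Third, we give an explicit number of periods, together with lower bounds on the periods, moments, and quantile levels required (Theorems 3 and 4). Finally, we estimate the number of factors with $T$ fixed (Theorem 5). The proofs are in the supplement.

## 2 The model and its estimation

### 2.1 Data-adaptive factor model at all quantile levels

We observe
$$X_{it}=\lambda_i(U_{it})'f_t,\qquad i=1,\dots,N,\quad t\in[T]=\{1,\dots,T\}.\tag{1}$$
The factors $f_t\in\mathbb R^r$ are parameters with true values $f_t^0$, and $T>r$. The functions $\lambda_i:(0,1)\to\mathbb R^r$ are i.i.d. with an unknown law $\Pi$, and each $\lambda_i(\cdot)'f_t$ is increasing. The $U_{it}$ are i.i.d. uniform and independent of the loadings. Hence $Q_{X_{it}}(\tau\mid\lambda_i)=\lambda_i(\tau)'f_t$ for every $\tau$.

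This is the form used by Chen and Feng (2025). Park and Oh (2025) impose the restriction on a finite grid, although both of their examples satisfy it at all levels. We drop the index $i$ for a typical unit and write $X=(X_1,\dots,X_T)$.

Let $d\ge1$ be the dimension of the space of directions in which the loadings vary with $\tau$. After a linear change of coordinates,
$$f_t=(g_t',z_t')',\qquad \lambda(\tau)=(\eta(\tau)',a')',\qquad g_t,\eta(\tau)\in\mathbb R^d,$$
where $a$ does not depend on $\tau$. We call $g_t$ the shape factors and $z_t$ the location factors. Let $\Sigma_\lambda=\operatorname{Var}(\eta(U)\mid\lambda)$. We treat $r$ and $d$ as known until Section 4.

### 2.2 Normalization of factors

Let $F=[G\;Z]$ have rows $f_t'$. The target is the pair of orthogonal projections $\vartheta(F)=(P_G,P_F)$. Let $\mathcal A$ be the space of $r\times r$ matrices whose upper right $d\times(r-d)$ block is zero. Then $\vartheta(F)$ determines the factors up to $f_t\mapsto Hf_t$ with $H\in\mathcal A$ invertible. We call $F$ normalized if
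$$g_t=e_t,\ z_t=0\quad(t\le d),\qquad z_{d+j}=e_j\quad(j\le r-d),\tag{2}$$
where the $e_j$ are coordinate vectors. To compare an estimator with the truth, let $\hat H$ minimize $\sum_t\|H\hat f_t-f_t^0\|^2$ over $\mathcal A$.

### 2.3 Estimation algorithm

By a form we mean a homogeneous polynomial. The function
$$m_{\lambda,p}(f)=\int_0^1\{\lambda(\tau)'f\}^p\,d\tau$$
is a form of degree $p$, and such forms make up a space of dimension $D_p=\binom{r+p-1}{p}$. For a block $B$ of $D_p$ periods in general position, let $\hat m_p^B$ be the form with $\hat m_p^B(f_u)=X_u^p$ for $u\in B$. Then $E(\hat m_p^B\mid\lambda)=m_{\lambda,p}$, so $X_t^p-\hat m_p^B(f_t)$ has mean zero for every loading. For instance, if $f_t=(1,t)'$, one such function is $X_4^2-3X_3^2+3X_2^2-X_1^2$.

More generally, for $S\subset[T]$ let $\mathcal K_S(F)$ be the space of polynomials $\psi$ in $x_S=(x_s)_{s\in S}$ such that
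$$\sum_{\pi}\psi\big((g_s'\beta_{\pi(s)}+z_s'a)_{s\in S}\big)=0\quad\text{for all }\beta_s\in\mathbb R^d,\ a\in\mathbb R^{r-d}.\tag{3}$$
The sum is over the permutations of $S$. Condition (3) is a linear system for the coefficients of $\psi$, and it implies $E\{\psi(X)\mid\lambda\}=0$. Let $\mathcal K^L(F)$ consist of the members of $\mathcal K_{[T]}(F)$ of degree at most $L$ in each variable. Our objective function is the continuously updated GMM criterion
$$M_N(F)=\max_{\psi\in\mathcal K^L(F)}\frac1N\sum_{i=1}^N\{2\psi(X_i)-\psi(X_i)^2\}.$$

- **Step 1.** Estimate averages of products of conditional moments, $E\prod_l m_{\lambda,p_l}(f^0_{t_l})$.
- **Step 2.** From these averages, form a normalized pilot $\tilde F$, and choose a radius $\rho$.
- **Step 3.** Let $\hat F$ minimize $M_N$, to within $N^{-2}$, over normalized $F$ with $\max_t\|f_t-\tilde f_t\|\le\rho$.

The first two steps are carried out as follows.

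(i) Given $t$ and $p$, take a block $B$ and a block $C$ disjoint from $B\cup\{t\}$, each with at least $D_p$ periods. Solve the sample version of
$$\sum_{u\in B}E(X_s^pX_u^p)\,w_u=E(X_s^pX_t^p),\qquad s\in C,\tag{4}$$
by a pseudo-inverse that discards singular values below $N^{-1/4}$. Use $\sum_u\hat w_uX_{iu}^p$ as a proxy for $m_{\lambda_i,p}(f_t^0)$. Multiply proxies built on disjoint blocks $B$ and average over $i$. For a product of $j$ moments of order at most $p$, $(j+2)D_p$ periods are enough.

(ii) Let $\mathcal P_n$ be the set of laws on $\mathbb R$ with $\int e^{|x|/n}dP\le n$. This set is weakly compact. On it, the moments are continuous and separate points, and $P\mapsto Q_P\in L^2(0,1)$ is continuous. By the Stone–Weierstrass theorem, we may fix a polynomial $\pi_n(P,P')$ in finitely many moments that is within $1/n$ of $\int_0^1Q_PQ_{P'}$ on $\mathcal P_n^2$.

Let $P_{\lambda,t}$ be the law of $X_t$ given $\lambda$. Let $n_T$ be the largest $n\le T$ for which $T$ periods suffice in (i) to estimate
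$$E\pi_n(P_{\lambda,s},P_{\lambda,t})\quad\text{and}\quad E\{\pi_n(P_{\lambda,s},P_{\lambda,t})-m_{\lambda,1}(f_s^0)m_{\lambda,1}(f_t^0)\}.$$
Then $n_T\to\infty$. Call the estimates $\tilde\Gamma_{st}$ and $\tilde\Gamma^c_{st}$. The pilot takes $\tilde g_t=(\tilde\Gamma^c_{[d][d]})^{-1}\tilde\Gamma^c_{[d]t}$ and lets $\tilde z_t$ be the last $r-d$ entries of $(\tilde\Gamma_{[r][r]})^{-1}\tilde\Gamma_{[r]t}$. We use $\rho=n_T^{-1/2}$ and any degrees $L=L_T\to\infty$.

(iii) In Theorem 3 we use instead $L=2$, $\rho=N^{-1/5}$, and the simpler pilot (C.1), which involves only conditional means and variances.

## 3 Theoretical properties of the proposed estimators

### 3.1 Loading-free moment conditions

The cone $\mathcal C=\{e\in\mathbb R^d:e'g_t>0\text{ for all }t\}$ is nonempty when the quantile functions are strictly increasing. A *test loading* is a pair $(\eta,a)$ in which $\eta$ has finitely many affine pieces, with all slopes and jumps in $\mathcal C$. Under a test loading, $X$ has a bounded, compactly supported density. A locally integrable function $\phi$ is *loading-free* if $E\{\phi(X)\mid\lambda\}=0$ for every test loading.

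**Theorem 1** (All moment conditions). *Let $d\ge2$, let $\mathcal C$ be nonempty, and let no two $g_t$ be proportional. Let $P^*$ be a product probability measure on $\mathbb R^T$ with positive continuous marginal densities. A function $\phi\in L^2(P^*)$ is loading-free if and only if it is, almost everywhere, a finite sum of terms*
$$\psi(x_S)\,\gamma(x_{S^c}),\qquad S\subset[T],\quad\psi\in\mathcal K_S(F),\quad\psi,\gamma\in L^2(P^*).$$

**Remark 1.** Apart from multiplication by instruments, the polynomials in (3) are all that the model offers. Indicators, check functions, and ranks yield no further exact restriction.

### 3.2 Root-$N$ estimation and asymptotic distributions

**Assumption 1.** There is an open set $\mathcal O$ containing every $f_t^0$ such that:

(a) Almost surely, $\lambda(\cdot)'f$ is strictly increasing for all $f\in\mathcal O$.

(b) $\int\|\lambda\|^2\le C$ almost surely, and $\Omega=E\int\lambda\lambda'$ and $\Sigma=E\Sigma_\lambda$ are positive definite.

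(c) Given $\lambda$, the variable $\lambda(U)'f$ has a positive density $h_\lambda(x\mid f)$ that is continuous in $(x,f)$ and continuously differentiable in $f\in\mathcal O$. The matrix $J(f)=E\int\nabla_fh_\lambda\nabla_fh_\lambda'/h_\lambda\,dx$ is finite and continuous on $\mathcal O$.

**Assumption 2.**

(a) $\int\exp(\|\lambda\|/C)\le C$ almost surely, for some constant $C$.

(b) $(f_t^0)_{t\ge1}$ is a path of a stationary ergodic process in a compact set $\mathcal F\subset\mathcal O$, and the finite-dimensional distributions of this process have densities.

All probabilities are conditional on the factors. The matrix $J(f_t^0)^{-1}$ is the Cramér–Rao bound for $f_t$ when every function $\lambda_i$ is known.

We call an estimator $\hat\vartheta$ *regular* if $\sqrt N\{\hat\vartheta-\vartheta(F_N)\}$ has the same limit law along all sequences
$$F_N=F^0+N^{-1/2}\delta,\qquad \Pi_N=(1-N^{-1/2}|\nu|)\,\Pi+N^{-1/2}\nu.\tag{5}$$
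Here $\delta=(\delta_t)_{t\le T}$ is arbitrary, and $\nu$ is a positive measure of mass $|\nu|$ on finitely many test loadings. Regular estimators of $P_F$ are defined in the same way.

Let $k_{\lambda,p}(f)$ be the $p$th cumulant of $\lambda(U)'f$ given $\lambda$. It belongs to $\mathcal H_p$, where $\mathcal H_1$ is the space of linear forms in $f$ and, for $p\ge2$, $\mathcal H_p$ is the space of forms of degree $p$ in $g$. Let $\mathcal M_p$ be the smallest subspace of $\mathcal H_p$ that contains $k_{\lambda,p}$ almost surely. Define
$$\mathcal V=\{\text{rational vector fields }v\text{ on }\mathbb R^r:\ v'\nabla k\in\mathcal H_p\text{ for all }p\ge1,\ k\in\mathcal M_p\}.$$
We call $\Pi$ **rigid** if every $v\in\mathcal V$ is linear. In words, no nonlinear distortion of the factors keeps all cumulants polynomial to first order.

Finally, let $\dot\psi(\delta)$ be the derivative of $E_{F^0+\epsilon\delta}\,\psi(X)$ at $\epsilon=0$. Define the $Tr\times Tr$ matrix $\mathcal I_T$ by
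$$\delta'\mathcal I_T\delta=\max_{\psi\in\mathcal K^L(F^0)}\{2\dot\psi(\delta)-E\psi^2\},\tag{6}$$
and let $\mathcal I_T^+$ be its Moore–Penrose inverse.

**Theorem 2** (Root-$N$ estimation and oracle efficiency). *Under Assumptions 1 and 2, the following hold for almost every factor path.*

*(a) If $\Pi$ is rigid, there is a finite $T_0$ such that, for each fixed $T\ge T_0$, the estimator $\vartheta(\hat F)$ is regular and*
$$\sqrt N\,\big(\hat H\hat f_t-f_t^0\big)_{t\le T}\xrightarrow{d}\mathcal N(0,\mathcal I_T^+)\qquad\text{as }N\to\infty.\tag{7}$$
*Moreover, for each $t$, the $t$th diagonal block of $\mathcal I_T^+$ converges to $J(f_t^0)^{-1}$ as $T\to\infty$.*

*(b) If $\Pi$ is not rigid, there is no regular estimator of $P_F$ for any $T>r$.*

**Remark 2.** The threshold $T_0$ depends on $\Pi$ and on the path, but not on $N$. The oracle bound is reached with $N\to\infty$ first, the order of limits in which any incidental parameter bias would dominate. No density is estimated, and no quantile weights are chosen.

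**Proposition 1.** *Under Assumptions 1 and 2(a), $\Pi$ is rigid in each of the following cases.*

*(a) The mean loadings $\int\lambda$ span $\mathbb R^r$.*

*(b) The matrices $\Sigma_\lambda$ span the symmetric $d\times d$ matrices. This always holds if $d=1$.*

*(c) The gradients $\nabla_gk(g)$, for $k\in\mathcal M_p$ and $p\ge2$, span $\mathbb C^d$ outside a complex algebraic set of codimension at least two.*

Here a random vector spans a space if no proper subspace contains it almost surely. Case (a) is classical factor analysis. Cases (b) and (c) allow factors that have no effect on the mean.

### 3.3 Required periods, moments, and quantile levels

**Assumption 3.** $\int\|\lambda\|^4\le C$ almost surely, and the $\Sigma_\lambda$ span the symmetric $d\times d$ matrices.

**Theorem 3** (Explicit panel length). *Let $T\ge\max(2r+2,\ d^2+d+1)$. For every $F^0$ outside a Lebesgue-null set, and every $\Pi$ satisfying Assumptions 1 and 3, the estimator of Section 2.3(iii) is regular and satisfies (7).*

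To describe the finite-grid model, fix $\tau_1<\dots<\tau_K$. A *grid unit* has independent coordinates with bounded, compactly supported densities, and satisfies $P(X_t\le\lambda_k'f_t)=\tau_k$ for all $k,t$ and some $\lambda_1,\dots,\lambda_K$. When $F^0$ moves to $F_N$, we rescale each density on its $K+1$ intervals to preserve these probabilities.

**Theorem 4** (Lower bounds). *Let Assumption 1 hold, and let $F^0$ lie outside a Lebesgue-null set. There is no regular estimator of $\vartheta$ in any of the following cases.*

*(a) $d\ge2$, $\int\eta=0$ almost surely, Assumption 2(a) holds, and $T<d(d+3)/2$.*

*(b) $d\ge2$, $\int\eta=0$ almost surely, and $E(X_t^4\mid\lambda)=\infty$ almost surely for every $t$.*

*(c) The measure $\nu$ in (5) may charge grid units, for some finite grid.*

**Remark 3.** By (a), the term $d^2+d+1$ in Theorem 3 is optimal within a factor of two. By (b), the fourth moment cannot be dropped, however large the fixed $T$ is. Part (c) holds for every $K$ and $T$, so the gain in Theorems 2 and 3 comes from imposing the factor structure on the entire distribution.

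## 4 Factor number estimation

Compute $\tilde\Gamma$ and $\tilde\Gamma^c$ with an upper bound on $r$ in place of $r$ in the block sizes. Let $\hat r$ and $\hat d$ be the numbers of singular values of $\tilde\Gamma/T$ and $\tilde\Gamma^c/T$ that exceed $n_T^{-1/2}$.

**Theorem 5.** *Under Assumptions 1 and 2, for almost every factor path and each sufficiently large fixed $T$, $P(\hat r=r,\ \hat d=d)\to1$ as $N\to\infty$.*

Rigidity is not needed here.

## 5 Examples

### 5.1 Location-scale-shift model

Park and Oh (2025) study $X_{it}=\lambda_{1i}f_{1t}+\lambda_{2i}f_{2t}+\lambda_{3i}f_{3t}\epsilon_{it}$ with $f_{3t}>0$. Take bounded loadings, $\lambda_{3i}\ge c>0$, and their Gaussian or Gaussian mixture errors. Here $r=3$ and $d=1$, so the model is rigid. By Theorem 3, eight periods give $\sqrt N$ estimates of all three factors.

Theorem 3 also covers several volatility factors, $X_{it}=a_i'z_t+(b_i'g_t)\epsilon_{it}$, under the corresponding bounds. If $b_i$ has a density, the matrices $b_ib_i'$ span the symmetric matrices.

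### 5.2 Scale-skewness model

Let $\epsilon_{it}$ be standard normal, $b_i\in[1,2]^2$, $g_{1t}>2|g_{2t}|$, and
$$X_{it}=b_{1i}g_{1t}\epsilon_{it}+b_{2i}g_{2t}\sqrt{1+\epsilon_{it}^2}.$$
Assumptions 1 and 2(a) hold with $r=d=2$. Every cumulant is even in $g_1$, so the nonlinear field $v(g)=(g_2^2/g_1,\,0)'$ belongs to $\mathcal V$. Thus both factors are strong and the densities are smooth, but Theorem 2(b) applies.

## 6 Concluding remarks

A factor structure at all quantile levels yields exact moment conditions, whereas a finite grid yields none. Rigidity decides whether these conditions allow regular $\sqrt N$ estimation. When they do, they also recover all of the oracle's information as the panel lengthens.

The results have limits. They use conditional independence over time, and the oracle statement is a sequential limit. The threshold $T_0$ in Theorem 2 is not explicit, and the general pilot is not designed for computation. The negative results exclude regular estimation, but do not rule out consistency at a slower rate. We have not studied finite-sample performance.

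---

# Supplementary material

A property is *generic* if it fails only on a Lebesgue-null set of factor matrices. We use two generic properties throughout.

- The evaluations of forms of each degree at the $f_t$, and at the $g_t$, are in general linear position.
- Each system (3) with bounded degree has its maximal rank. Its solution space then has a basis that is smooth in $F$ nearby.

Under Assumption 2(b), any countable family of generic properties holds for almost every path.

## A Proof of Theorem 1

**Lemma A.1.** *For a polynomial $\psi$ in $x_S$, the following are equivalent.*

*(i) $\psi\in\mathcal K_S(F)$.*

*(ii) $E(\psi\mid\lambda)=0$ in (1) for every bounded $\lambda=(\eta,a)$, monotone or not.*

*(iii) For all $k_p\in\mathcal H_p$, the formal expectation of $\psi$ under independent coordinates with cumulants $k_p(f_s)$ is zero.*

*Under (i), $E(\psi\mid\lambda)=0$ whenever this expectation exists.*

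*Proof.* Assume (i), and write $k_1(f)=b'g+a'z$. A finitely supported signed measure $\mu$ on $\mathbb R^d$ of mass one can have any prescribed moments up to a given order. Choose it so that $\beta'g$ has formal cumulants $b'g,k_2(g),\dots$ up to the degree of $\psi$. Integrating (3) against $\mu^{\otimes S}$ gives (iii). Integrating against the law of $\eta(U)$ instead gives the last statement.

Clearly (iii) implies (ii). Under (ii), let $\eta(U)$ equal $\beta_s$ with probability $w_s$, $s\in S$. The expectation is a form in $w$ that vanishes on the simplex, hence identically. Its coefficient of $\prod_sw_s$ is the left side of (3). ∎

Let $\mathcal W$ be the open set of $\beta=(\beta_1,\dots,\beta_T)$ with $\beta_s-\beta_t\in\mathcal C\cup(-\mathcal C)$ for all $s\ne t$. Fix $e\in\mathcal C$.

**Lemma A.2.** *If $\phi$ is loading-free, then for every $a$,*
$$\sum_\pi\phi\big((g_t'\beta_{\pi(t)}+z_t'a)_{t\le T}\big)=0\quad\text{for almost every }\beta\in\mathcal W.\tag{A.1}$$

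*Proof.* For $\beta\in\mathcal W$ and small $\epsilon$, the segments $[\beta_j,\beta_j+\epsilon e]$ are totally ordered by $\mathcal C$. Any mixture of the uniform laws on them is therefore the law of $\eta(U)$ for a test loading. Extract the coefficient of the product of the $T$ mixture weights, as in Lemma A.1. This shows that the left side of (A.1) has average zero over the product of the segments. As $\epsilon\to0$, these averages converge to the left side in $L^1_{\rm loc}(\mathcal W)$, by continuity of translations. ∎

For $R\subset[T]$, write $\partial_R=\prod_{t\in R}(\partial/\partial x_t)^{T-1}$, in the sense of distributions. The next step adapts the differencing argument behind the Darmois–Skitovich theorem (Kagan et al., 1973).

**Lemma A.3.** *Let $\phi$ be loading-free, with $\partial_{S^c\cup\{s\}}\phi=0$ for all $s\in S$. For every $u\in C_c^\infty(\mathbb R^{S^c})$, the function*
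$$\psi_u(x_S)=\int\phi(x)\,\partial_{S^c}u(x_{S^c})\,dx_{S^c}$$
*belongs to $\mathcal K_S(F)$ and has degree less than $T-1$ in each variable.*

*Proof.* The hypothesis gives $\partial_{\{s\}}\psi_u=0$ for each $s\in S$, so $\psi_u$ is a polynomial of the stated degree.

Fix $a$ and $y\in\mathbb R^{S^c}$. We first find $\beta\in\mathcal W$ with $g_t'\beta_t+z_t'a=y_t$ for $t\notin S$. Put $\beta_t=b+c_te$, where $c_t=(y_t-z_t'a-g_t'b)/g_t'e$ for $t\notin S$. The vectors $g_t/g_t'e$ are distinct, so a suitable $b$ makes these $c_t$ distinct. Choose further distinct values $c_t$ for $t\in S$. Take a product neighborhood $O_S\times O_{S^c}\subset\mathcal W$ of the resulting $\beta$.

For $s\ne t$, choose $v_{st}$ with $v_{st}'g_s=0$ and $v_{st}'g_t=1$, and set $\mathsf D_t=\prod_{s\ne t}(v_{st}'\nabla_{\beta_t})$. For $\tilde u\in C_c^\infty(O_{S^c})$, multiply (A.1) by $(\prod_{t\notin S}\mathsf D_t)\tilde u$ and integrate over $\beta_{S^c}$.

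If $\pi(s)=t$ for some $t\notin S$ and $s\ne t$, the term indexed by $\pi$ is constant along $v_{st}$ in $\beta_t$, so its integral vanishes. The remaining permutations fix $S^c$ pointwise. They give (3) for $\psi_u$ on $O_S$, where $u$ is the pushforward of $\tilde u$ under $\beta_t\mapsto g_t'\beta_t+z_t'a$. Since (3) is a polynomial identity, it extends to all $\beta_S$.

Every smooth $u$ supported close to $y$ is such a pushforward. A partition of unity gives (3) for every $u$, and $a$ was arbitrary. ∎

**Proof of Theorem 1:** Each term $\psi\gamma$ is loading-free, by Lemma A.1 and conditional independence.

For the converse, process the subsets $S\subset[T]$ in order of increasing size. We subtract terms of the stated kind so that the remainder, still called $\phi$, satisfies $\partial_{S^c}\phi=0$ for every processed $S$. The remainder stays loading-free and in $L^2(P^*)$.

When $S$ is reached, Lemma A.3 applies. Let $\psi_1,\dots,\psi_J$ be a basis of the space of all $\psi_u$. Choose $\omega_j\in C_c^\infty(\mathbb R^S)$ with $\int\psi_i\omega_j=1\{i=j\}$, and put $\gamma_j=\int\phi\,\omega_j\,dx_S$. The densities of $P^*$ are bounded below on compact sets, so the Cauchy–Schwarz inequality gives $\psi_j,\gamma_j\in L^2(P^*)$. For every $u$,
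$$\int\Big(\phi-\sum_j\psi_j\gamma_j\Big)\partial_{S^c}u\,dx_{S^c}=\psi_u-\sum_j\psi_j\int\psi_u\omega_j=0.$$
Thus $\partial_{S^c}$ annihilates the new remainder.

If $S'$ was processed earlier, some $s\in S$ lies outside $S'$. Then $\partial_{(S')^c}$ annihilates every $\psi_j\gamma_j$ by the degree bound, so the earlier conditions persist. After $S=[T]$, the remainder is zero. ∎

## B Proof of Theorems 2(a) and 5

Let $\ell_t=\nabla_f\log h_\lambda(X_t\mid f_t^0)$, and let $p_0$ be the density of $X$. Let $\mathcal T=\{(Af_t^0)_{t\le T}:A\in\mathcal A\}$ be the space of *trivial* directions. These directions do not change $\mathcal K^L(F)$, so $\mathcal T\subset\ker\mathcal I_T$.

**Lemma B.1.** *Let Assumption 1 hold.*

*(i) If $\int\|\lambda\|^{2p}$ is almost surely bounded, then $E(X_t^p\ell_t\mid\lambda)=\nabla m_{\lambda,p}(f_t^0)$. In particular, $E(\ell_t\mid\lambda)=0$.*

*(ii) The density $p_N$ of $X$ along (5) satisfies $\sqrt N(\sqrt{p_N}-\sqrt{p_0})\to\frac12(s_\delta+s_\nu)\sqrt{p_0}$ in $L^2$, where*
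$$s_\delta=E\Big(\sum_t\ell_t'\delta_t\Bigm|X\Big),\qquad s_\nu=q_\nu/p_0-|\nu|,$$
*and $q_\nu$ is the $\nu$-mixture of the unit densities at $F^0$. This also holds for grid units.*

*Proof.* Continuous differentiability of the root density and continuity of the information imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). Apply this to $(\lambda,X_t)$. Expectations of statistics with locally bounded second moments can then be differentiated using the score. The statistics $c(\lambda)X_t^p$, with $c$ bounded, give (i).

The same lemma applies to $(\lambda,X)$, whose information is block diagonal by (i). Differentiability in quadratic mean passes to the marginal law of $X$, with the conditional expectation as score (Le Cam and Yang, 1988). This proves (ii) for $\nu=0$.

For general $\nu$, write $p_N=(1-|\nu|/\sqrt N)\bar p_N+q_N/\sqrt N$, so that
$$\sqrt N(\sqrt{p_N}-\sqrt{\bar p_N})=\frac{q_N-|\nu|\bar p_N}{\sqrt{p_N}+\sqrt{\bar p_N}}.$$
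The $q_N$ are uniformly bounded, are supported in one compact set, and converge almost everywhere to $q_\nu$. By Fatou's lemma, the $\Pi$-mixture density is lower semicontinuous in $(x,F)$. It is also positive, so the $\bar p_N$ are uniformly bounded below on that set. Hence the display converges in $L^2$ to $\frac12s_\nu\sqrt{p_0}$. ∎

Let $H_0\in\mathcal A$ normalize $F^0$. It depends only on the first $r$ periods. From now on we multiply all normalized factors by $H_0^{-1}$. They then form an affine space $F^0+\mathcal S$, where $\mathcal S$ is a linear complement of $\mathcal T$ by (2). Distances change by a factor that does not depend on $T$.

**Lemma B.2.** *Let Assumption 1 hold, let $\int\|\lambda\|^{2L}$ be almost surely bounded, and let $F^0$ be generic with $\ker\mathcal I_T=\mathcal T$. Suppose that $\hat F\to_pF^0$ and that, with probability tending to one, the search region contains all normalized $F$ within $N^{-1/3}$ of $F^0$. Then (7) holds and $\vartheta(\hat F)$ is regular.*

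*Proof.* Let $\Psi(x;F)$ be a smooth local basis of $\mathcal K^L(F)$, with sample mean $\bar\Psi(F)$. Let $\dot\Psi$ be the matrix of $\delta\mapsto\dot\Psi(\delta)$. The matrix $W=(E\Psi\Psi')^{-1}$ exists because $X$ has a density, and $\mathcal I_T=\dot\Psi'W\dot\Psi$.

Differentiating $E_F\Psi(X;F)=0$ gives $E\,\partial_F\Psi=-\dot\Psi$. Since $\Psi$ is a polynomial in $x$ with smooth coefficients, uniformly on shrinking neighborhoods,
$$M_N=\bar\Psi'\{W+o_p(1)\}\bar\Psi,\qquad\bar\Psi(F)=\bar\Psi(F^0)-\{\dot\Psi+o_p(1)\}(F-F^0).$$
The matrix $\dot\Psi$ is injective on $\mathcal S$, so comparison with $M_N(F^0)$ gives $\hat F-F^0=O_p(N^{-1/2})$. Comparison with the minimizer of the limiting quadratic then gives $\mathcal I_T(\hat F-F^0)=\dot\Psi'W\bar\Psi(F^0)+o_p(N^{-1/2})$.

The aligned error is the projection of $\hat F-F^0$ onto the orthogonal complement of $\{(A\hat f_t)_t:A\in\mathcal A\}$. This complement converges to $\mathcal T^\perp$. Therefore
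$$\sqrt N(\hat H\hat f_t-f_t^0)_t=\mathcal I_T^+\dot\Psi'W\sqrt N\,\bar\Psi(F^0)+o_p(1),$$
which proves (7).

By Lemmas A.1 and B.1, $E(\Psi s_\nu)=0$ and $E(\Psi s_\delta)=\dot\Psi\delta$. Le Cam's third lemma shifts the limit along (5) by $\mathcal I_T^+\mathcal I_T\delta$. This differs from $\delta$ by a trivial direction, on which the derivative of $\vartheta$ vanishes. Regularity follows. ∎

**Lemma B.3.** *For generic $F^0$, the estimators in Step 1 are $\sqrt N$-consistent if $\int\|\lambda\|^{2p}$ is almost surely bounded for each order $p$ used. Under Assumptions 1 and 2, for large fixed $T$,*
$$|\tilde\Gamma_{st}-f_s^{0\prime}\Omega f_t^0|\vee|\tilde\Gamma^c_{st}-g_s^{0\prime}\Sigma g_t^0|\le n_T^{-1}+o_p(1),\tag{B.1}$$
*and $\max_t\|\tilde f_t-f_t^0\|\le C/n_T+o_p(1)$, where $C$ does not depend on $T$.*

*Proof.* Interpolation weights solve (4), so the system has a solution. For any solution, the residual $m_{\lambda,p}(f_t^0)-\sum_uw_um_{\lambda,p}(f_u^0)$ is a linear functional of $m_{\lambda,p}$. It is therefore a linear combination of the $m_{\lambda,p}(f_s^0)$, $s\in C$. By (4) and conditional independence it is orthogonal to these variables, so it vanishes almost surely.

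The truncated pseudo-inverse estimates the minimum-norm solution at rate $\sqrt N$. Conditional independence of disjoint blocks now gives the first claim.

For large $n$, almost surely every $P_{\lambda,t}$ lies in $\mathcal P_n$. Also $E\int Q_{P_{\lambda,s}}Q_{P_{\lambda,t}}=f_s^{0\prime}\Omega f_t^0$, and subtracting the expected product of the means leaves $g_s^{0\prime}\Sigma g_t^0$. This gives (B.1). Applied to these exact matrices, the pilot formulas return the normalized truth. They invert two fixed nonsingular matrices, and $\mathcal F$ is bounded, so the last claim follows. ∎

**Proof of Theorem 5:** By (B.1), $\tilde\Gamma/T$ is within $n_T^{-1}+o_p(1)$ of $F^0\Omega F^{0\prime}/T$ in operator norm. By the ergodic theorem, the $r$ nonzero eigenvalues of the latter matrix stay bounded away from zero. For large $T$, the threshold $n_T^{-1/2}$ therefore separates the first $r$ singular values from the rest. The argument for $\hat d$ is the same. ∎

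In the rest of this section, Assumptions 1 and 2 hold.

**Lemma B.4.** *There is an $L_0$ such that $\sum_{p\le L_0}E\,\nabla m_{\lambda,p}(f)\nabla m_{\lambda,p}(f)'$ is positive definite for all $f\in\mathcal F$. Also, each $J(f_t^0)$ is positive definite.*

*Proof.* Suppose that $b'\nabla m_{\lambda,p}(f)=0$ almost surely for every $p$. Then, given $\lambda$, the variable $\lambda(U)'b$ is orthogonal to all polynomials in $\lambda(U)'f$. By strict monotonicity, it is itself a function of $\lambda(U)'f$. Polynomials are dense in $L^2$ of a law with an exponential moment, so $\lambda(U)'b=0$. Thus $b'\Omega b=0$, and $b=0$.

The open sets on which the partial sums are positive definite therefore cover $\mathcal F$, and compactness gives $L_0$. If $b'J(f_t^0)b=0$, then $b'\ell_t=0$, and Lemma B.1(i) leads to $b=0$ in the same way. ∎

We repeatedly use the following construction. Let $c(\lambda)$ be a polynomial of degree $j$ in the moments of $\lambda(U)$ of order at most $L$. These moments are multiples of the coefficients of the forms $m_{\lambda,p}$. In each monomial, replace them by the corresponding coefficients of interpolants $\hat m_p^B$ on disjoint blocks. This gives a polynomial $\hat c(X)$, of degree at most $L$ in each variable, such that
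$$E(\hat c\mid\lambda)=c(\lambda)\quad\text{for every loading with these moments}.\tag{B.2}$$
Any $jD_L$ periods can be used for $\hat c$.

**Lemma B.5.** *There are finite $L_1\ge L_0$ and $T_1$ such that, for $L=L_1$ and generic $F^0\in\mathcal F^{T_1}$, every $\delta\in\ker\mathcal I_{T_1}$ has the form $\delta_t=v(f_t^0)$ with $v\in\mathcal V$. If $\Pi$ is rigid, then $\ker\mathcal I_{T_1}=\mathcal T$.*

*Proof.* Let the vector $\Phi$ list bases of $\mathcal M_1,\dots,\mathcal M_L$, and let $\mathcal Y$ be the product of the corresponding spaces $\mathcal H_p$, one for each entry. For a given $\lambda$, the gradients of the first $L$ cumulants and of the first $L$ moments have the same span. By Lemma B.4, the Jacobian $\nabla\Phi$ has rank $r$ on $\mathcal F$ when $L\ge L_0$.

The rational fields with $\nabla\Phi\,v\in\mathcal Y$ therefore have no poles on $\mathcal F$ and form a finite-dimensional space. These spaces decrease in $L$, so they equal $\mathcal V$ from some $L_1$ on. Fix $L=L_1$ and
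$$T_1\ge\max\{\dim\mathcal Y,\ (LD_L+1)(D_L+1)\}.$$
Let $\delta\in\ker\mathcal I_{T_1}$, so that $\dot\psi(\delta)=0$ for all $\psi\in\mathcal K^L$.

We first pass from unconditional to conditional derivatives. Let $\psi\in\mathcal K^L$ involve at most $LD_L+1$ periods, and let $c(\lambda)$ be the derivative of $E_{F^0+\epsilon\delta}(\psi\mid\lambda)$ at zero. It is a polynomial in the moments of degree at most $LD_L+1$, so we can construct $\hat c$ on the other periods. Then $\hat c\psi\in\mathcal K^L$, and its derivative in the direction $\delta$ is $Ec(\lambda)^2$. Hence
$$\tfrac{d}{d\epsilon}E_{F^0+\epsilon\delta}(\psi\mid\lambda)\big|_{\epsilon=0}=0\quad\text{almost surely}.\tag{B.3}$$

Apply (B.3) to $X_t^p-\hat m_p^B(f_t^0)$ for $p\le L$. It shows that $\delta_t'\nabla m_{\lambda,p}(f_t^0)=\dot m_{\lambda,p}(f_t^0)$ for all $t\le T_1$ and a single form $\dot m_{\lambda,p}$ of degree $p$.

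Next write the moment–cumulant relation as $k_p=R_p(m_1,\dots,m_p)$. Substituting interpolants on disjoint blocks in each monomial gives a random form $\hat k_p$ with conditional mean $k_{\lambda,p}$. The derivative of this conditional mean in the direction $\delta$ is the form $\dot k_{\lambda,p}=\sum_j(\partial_jR_p)\,\dot m_{\lambda,j}$. By the chain rule,
$$\dot k_{\lambda,p}(f_t^0)=\delta_t'\nabla k_{\lambda,p}(f_t^0).$$
For $p\ge2$, the coefficients in $\hat k_p$ of monomials involving $z$ belong to $\mathcal K^L$, by Lemma A.1. By (B.3), $\dot k_{\lambda,p}\in\mathcal H_p$ almost surely. Taking linear spans, we obtain $Y\in\mathcal Y$ with
$$\nabla\Phi(f_t^0)\,\delta_t=Y(f_t^0),\qquad t\le T_1.$$

Let $\mathcal Y_j$ be the space of $Y\in\mathcal Y$ with $Y(f_t^0)\in\operatorname{col}\nabla\Phi(f_t^0)$ for $t\le j$. Suppose it contains some $Y\notin\nabla\Phi\,\mathcal V$. By Cramer's rule, some minor of order $r+1$ of $[\nabla\Phi\;Y]$ is a nonzero polynomial. Hence $\dim\mathcal Y_{j+1}<\dim\mathcal Y_j$ for almost every $f_{j+1}^0$. By Fubini's theorem, $\mathcal Y_{T_1}=\nabla\Phi\,\mathcal V$ generically. This proves the first claim.

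Finally, let $v(f)=Af$ belong to $\mathcal V$. The form $v'\nabla k_{\lambda,2}=2g'\Sigma_\lambda(A_{gg}g+A_{gz}z)$ cannot involve $z$. Thus $\Sigma A_{gz}=0$, and $A\in\mathcal A$. ∎

From now on, $\Pi$ is rigid and $T$ is large enough that $L_T\ge L_1$. We use two families of polynomials. The *anchor family* is a smooth local basis of $\mathcal K^{L_1}$ on the first $T_1$ periods. For each $p\le L_1$, fix disjoint blocks $B_p,C_p\subset[T_1]$ of size $D_p$. The *extension family* for a period $t>T_1$ is
$$X_u^p\{X_t^p-\hat m_p^{B_p}(f_t)\},\qquad u\in C_p,\quad p\le L_1.\tag{B.4}$$

**Lemma B.6.** *For large fixed $T$, $\hat F\to_pF^0$, and the search region contains a fixed neighborhood of $F^0$ in $F^0+\mathcal S$ with probability tending to one.*

*Proof.* We claim that there is a $\rho_0>0$, not depending on $T$, with the following property. If $F$ is normalized, $\max_t\|f_t-f_t^0\|\le\rho_0$, and both families computed at $F$ have true mean zero, then $F=F^0$.

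By Lemma B.5, the mean of the anchor family has an injective derivative in the normalized coordinates. For small $\rho_0$, it therefore vanishes only if $f_t=f_t^0$ for all $t\le T_1$. The mean of (B.4) is then
$$E\big[m_{\lambda,p}(f_u^0)\{m_{\lambda,p}(f_t^0)-m_{\lambda,p}(f_t)\}\big].$$
If this vanishes for all $u\in C_p$, then $m_{\lambda,p}(f_t)=m_{\lambda,p}(f_t^0)$ almost surely, as in Lemma B.3. Lemma B.4 and a Taylor expansion, uniform over $\mathcal F$, give $f_t=f_t^0$ when $\rho_0$ is small. This proves the claim.

By Lemma B.3 and the choice $\rho=n_T^{-1/2}$, for large $T$ the search region lies in this $\rho_0$-ball and contains a fixed neighborhood of $F^0$, with probability tending to one. For each member $\psi$ of the two families, $M_N(F)$ is at least the squared sample mean of $\psi$ divided by its sample second moment. These sample moments converge uniformly on the ball to continuous limits. Hence $M_N$ is asymptotically bounded away from zero on the ball outside any neighborhood of $F^0$. Since $M_N(F^0)\to_p0$, consistency follows. ∎

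We also need a recurrence property. Almost every path has each initial segment in the support of its law. By the ergodic theorem, for every $k$ and every neighborhood of $(f_1^0,\dots,f_k^0)$, there is a $c>0$ such that, for large $T$, at least $cT$ disjoint windows of $k$ consecutive periods have their factors in that neighborhood. For a small compact neighborhood, we call these windows *good*.

**Lemma B.7.** *There is a $c>0$ such that $\delta'\mathcal I_T\delta\ge c\operatorname{dist}(\delta,\mathcal T)^2$ for all $\delta$ and all large $T$.*

*Proof.* Let $I_S(\delta)$ be the maximum in (6) over polynomials in $x_S$. Take $n\ge c_1T$ good windows $W_1,\dots,W_n$ of length $T_1$. For each $j$ and $t$, form the anchor family on $W_j$ and, if $t\notin W_j$, the extension family for $t$.

The derivatives of these polynomials vanish together exactly on the trivial directions. For the anchor family, this follows from Lemma B.5 and semicontinuity of rank. After subtracting a trivial direction, we may therefore assume that $\delta=0$ on $W_j$. The derivatives of (B.4) then vanish only if $\delta_t'\nabla m_{\lambda,p}(f_t^0)=0$ almost surely for all $p\le L_1$. By Lemma B.4, $\delta_t=0$.

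The matrix of derivatives is thus continuous and of constant rank on a compact set of factor configurations. Its smallest nonzero singular value is bounded below, and the second moments of the polynomials are bounded above. Let $A_j\in\mathcal A$ be the least squares fit of $\delta_u$ on $f_u^0$ over $u\in W_j$. The linear map $\delta\mapsto\delta_t-A_jf_t^0$ is uniformly bounded and vanishes on trivial directions. Consequently,
$$I_{W_j\cup\{t\}}(\delta)\ge c_2\|\delta_t-A_jf_t^0\|^2\quad\text{for all }j,t.$$

Loading-free polynomials on disjoint sets are uncorrelated. Hence $\delta'\mathcal I_T\delta\ge\sum_lI_{S_l}(\delta)$ for disjoint sets $S_l$. Each period lies in at most $2T$ of the sets $W_j\cup\{t\}$, counted with multiplicity. Greedy coloring therefore splits these sets into at most $2T(T_1+1)$ classes of disjoint sets. Summing over the classes,
$$2T(T_1+1)\,\delta'\mathcal I_T\delta\ge c_2\sum_{j,t}\|\delta_t-A_jf_t^0\|^2\ge c_1c_2T\operatorname{dist}(\delta,\mathcal T)^2.\qquad∎$$

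**Proof of Theorem 2(a):** Lemmas B.2, B.6, and B.7 give regularity and (7). It remains to find the limit of the variance.

Fix $t$ and $b\in\mathbb R^r$, and write $J=J(f_t^0)$. Let $\gamma_0\in\mathbb R^{Tr}$ equal $b$ in block $t$ and zero elsewhere. Define the seminorm
$$\|\gamma\|_*^2=\gamma'\mathcal I_T^+\gamma=\max_{\delta\perp\mathcal T}(2\gamma'\delta-\delta'\mathcal I_T\delta).$$
Lemma B.7 gives $\|\gamma\|_*\le C\|\gamma\|$ uniformly in large $T$. Regarding $\dot\psi$ as a vector, (6) gives $\|\dot\psi\|_*\le\|\psi\|_{L^2}$. Thus, for every $\psi\in\mathcal K^L(F^0)$,
$$\|\gamma_0\|_*\le\|\psi\|_{L^2}+C\|\dot\psi-\gamma_0\|.\tag{B.5}$$

We choose $\psi$ close to the oracle influence function $\zeta=b'J^{-1}\ell_t$. By Assumption 2(a), the moments of $\lambda(U)$ are bounded random variables that determine its conditional law. So $\zeta$ is a function of these moments and of $X_t$.

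The products $c(\lambda)X_t^p$, with $c$ a polynomial in the moments, span a dense subspace of the square-integrable functions of this kind. Indeed, if $\xi$ is orthogonal to all of them, then $E(\xi X_t^p\mid\lambda)=0$ for every $p$, and hence $\xi=0$. Since $E(\zeta\mid\lambda)=0$, we may also center the approximation. For each $\epsilon>0$ there is therefore a finite sum
$$\zeta_\epsilon=\sum_pc_p(\lambda)\{X_t^p-m_{\lambda,p}(f_t^0)\},\qquad\|\zeta_\epsilon-\zeta\|_{L^2}\le\epsilon.$$

Take $2n$ good windows that avoid $t$ and are long enough to carry all the $\hat c_p$ of (B.2) and all the interpolants $\hat m_p$. Let $\bar c_p$ be the average of $\hat c_p$ over the first $n$ windows, and let $\bar m_p$ be the average of $\hat m_p$ over the others. Set
$$\psi=\sum_p\bar c_p\{X_t^p-\bar m_p(f_t^0)\}.$$
For large $T$, this polynomial belongs to $\mathcal K^{L_T}(F^0)$. The conditional variances on good windows are uniformly bounded, so $\|\psi-\zeta_\epsilon\|_{L^2}=O(n^{-1/2})$. The blocks of $\dot\psi$ are as follows.

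- Block $t$ equals $E(\zeta_\epsilon\ell_t)$ by Lemma B.1(i). It is within $\epsilon\|J\|^{1/2}$ of $E(\zeta\ell_t)=b$.
- The blocks in the first $n$ windows are zero, because the terms in braces have conditional mean zero.
- The $O(n)$ blocks in the other windows are each $O(1/n)$, and all remaining blocks are zero.

In (B.5), let $T\to\infty$, then $n\to\infty$, then $\epsilon\to0$. This yields $\limsup_T\|\gamma_0\|_*^2\le E\zeta^2=b'J^{-1}b$.

For the reverse inequality, $\dot\psi(\delta)=E(\psi\sum_s\ell_s'\delta_s)$ implies $\delta'\mathcal I_T\delta\le\sum_s\delta_s'J(f_s^0)\delta_s$. Let $\delta$ equal $J^{-1}b$ in block $t$ and zero elsewhere, and use its projection onto $\mathcal T^\perp$ in the definition of $\|\gamma_0\|_*$. The $t$th diagonal block of the projection onto $\mathcal T$ is $O(1/T)$, because $F^{0\prime}F^0/T$ has a positive definite limit. Hence $\|\gamma_0\|_*^2\ge b'J^{-1}b-O(1/T)$. ∎

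## C Proof of Theorem 3

Let $\bar d=d(d+1)/2$, and let $G^{[2]}$ be the $T\times\bar d$ matrix with rows $\operatorname{vech}(g_tg_t')'$. The next lemma is related to the interpolation of Veronese varieties (Landesman and Patel, 2019; Shang, 2024). We prove an elementary version that suffices here.

**Lemma C.1.** *The following hold for generic $G$.*

*(a) Let $T\ge d^2+1$. If a linear map $\mathsf L$ of symmetric matrices satisfies $\mathsf L(g_tg_t')=g_t\delta_t'+\delta_tg_t'$ for all $t$, then $\delta_t=Ag_t$ for some $A$. Equivalently, the map $\operatorname{col}G\mapsto\operatorname{col}G^{[2]}$ has an injective derivative.*

*(b) Let $T\ge d^2+2$. If $\operatorname{col}G^{[2]}\subset\operatorname{col}\tilde G^{[2]}$ for a $T\times d$ matrix $\tilde G$, then $\tilde g_t=\pm Ag_t$ for an invertible $A$, with signs that may depend on $t$.*

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. Identify vectors with linear forms, and symmetric matrices with quadratic forms, in indeterminates $e_1,\dots,e_d$.

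(a) The equations read $\mathsf L(g_t^2)=2g_t\delta_t$. They are linear in $(\mathsf L,\delta)$ and always have the $d^2$-dimensional family of solutions $\mathsf L(g^2)=2g\,(Ag)$. By semicontinuity of rank, it suffices to find $d^2+1$ points for which there are no others.

Take the points $e_i$, the points $e_i+\epsilon e_j$ for $i\ne j$, and $w=\sum_ie_i$, where $\epsilon>0$ is small. After subtracting a member of the family, $\mathsf L(e_i^2)=0$ for all $i$. Then $\mathsf L(e_ie_j)$ is divisible by both $e_i+\epsilon e_j$ and $e_j+\epsilon e_i$. It equals $c_{ij}q_{ij}$, where $q_{ij}$ is their product. The forms $q_{ij}$ ($i<j$) and $we_i$ ($i\le d$) are linearly independent at $\epsilon=0$, hence for small $\epsilon$. Since $w$ divides $\mathsf L(w^2)=2\sum_{i<j}c_{ij}q_{ij}$, every $c_{ij}$ is zero.

(b) An algebraic map whose derivative is generically injective has a finite fiber through a generic point. Apply this to the first $T-1$ rows. Up to an invertible linear transformation, there are finitely many choices of $(\tilde g_t)_{t<T}$, and they do not depend on $g_T$.

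Each choice determines an invertible linear map $\mathsf R$ with $\mathsf R(g_tg_t')=\tilde g_t\tilde g_t'$ for $t<T$. The hypothesis forces the same relation at $t=T$. For generic $g_T$, this is possible only if $\mathsf R(gg')$ has rank at most one for every $g$.

By unique factorization, $\mathsf R(gg')=c(g)\,l(g)l(g)'$, where $c$ and $l$ are homogeneous and $\deg c+2\deg l=2$. Since $\mathsf R$ is invertible, $l$ is not constant. So $l$ is linear and invertible, and $c$ is a constant, which is positive by the relation at $t=1$. ∎

For $t\notin B$ and $|B|=r$, put $V_t^B=X_t\{X_t-\hat m_1^B(f_t^0)\}$. Its conditional mean is $\sigma_{\lambda,t}^2=g_t^{0\prime}\Sigma_\lambda g_t^0$. For $s\ne t$, put $V_{st}=V_s^BV_t^{B'}$, where $B,B',\{s\},\{t\}$ are disjoint. This uses $2r+2$ periods, and $E(V_{st}\mid\lambda)=\sigma_{\lambda,s}^2\sigma_{\lambda,t}^2$.

**Lemma C.2.** *Under the conditions of Theorem 3, with $L=2$, $\ker\mathcal I_T=\mathcal T$.*

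*Proof.* Let $\delta\in\ker\mathcal I_T$, write $\delta_t=(\delta_t^g,\delta_t^z)$, and let $\mu_\lambda=\int\lambda$. Use the polynomials $X_u\{X_t-\hat m_1^B(f_t^0)\}$, with $u$ ranging over $r$ further periods. As in Lemma B.3, they show that $\mu_\lambda'\delta_t$ is almost surely a linear function of $f_t^0$. It follows that, under $F^0+\epsilon\delta$, the conditional mean of $V_t^B$ is still the conditional variance of $X_t$.

Fix a block $R$ of $\bar d$ periods. For $t\notin R$, write $g_t^0g_t^{0\prime}=\sum_{u\in R}w_ug_u^0g_u^{0\prime}$. For each $s\notin R\cup\{t\}$, the polynomial $V_{st}-\sum_uw_uV_{su}$ belongs to $\mathcal K^2$. Its derivative in the direction $\delta$ is $E\{\sigma_{\lambda,s}^2\operatorname{tr}(\Sigma_\lambda\Delta)\}$, where
$$\Delta=g_t^0\delta_t^{g\prime}+\delta_t^gg_t^{0\prime}-\sum_{u\in R}w_u(g_u^0\delta_u^{g\prime}+\delta_u^gg_u^{0\prime}).$$
Since $T\ge2\bar d+1$, the available matrices $g_s^0g_s^{0\prime}$ span the symmetric matrices. Thus $E\{\operatorname{tr}(\Sigma_\lambda\Delta)\}^2=0$, and Assumption 3 gives $\Delta=0$.

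By Lemma C.1(a), $\delta_t^g=Ag_t^0$. Then $a'\delta_t^z$ is almost surely linear in $f_t^0$. Since $Eaa'$ is positive definite, $\delta_t^z$ is linear in $f_t^0$. ∎

We now define the pilot. Let
$$\Gamma_1=F^0E(\mu_\lambda\mu_\lambda')F^{0\prime},\qquad\Gamma_2=(E\sigma_{\lambda,s}^2\sigma_{\lambda,t}^2)_{s,t},\qquad v_t=g_t^{0\prime}\Sigma g_t^0.$$
By Assumption 3, $\Gamma_2=G^{0[2]}S^0G^{0[2]\prime}$ with $S^0$ nonsingular.

Step 1 with $p=1$ estimates $\Gamma_1$. Using its weights in place of the interpolation weights, the sample means of $V_t^B$ and $V_{st}$ estimate $v_t$ and the off-diagonal entries of $\Gamma_2$. The diagonal is estimated through
$$(\Gamma_2)_{tt}=(\Gamma_2)_{tR}\,\{(\Gamma_2)_{R'R}\}^{-1}(\Gamma_2)_{R't},$$
where $R,R',\{t\}$ are disjoint and $|R|=|R'|=\bar d$. All of these estimators are $\sqrt N$-consistent.

The pilot is the normalized version of a minimizer of
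$$\|\hat\Gamma_1-FS_1F'\|+\|\hat\Gamma_2-G^{[2]}S_2G^{[2]\prime}\|+\sum_t\big|\|g_t\|^2-\hat v_t\big|+N^{-1/4}(\|S_1\|+\|S_2\|)\tag{C.1}$$
over $S_1$, $S_2$, and $F=[G\;Z]$, subject to $g_s'g_t\ge0$ for all $s,t$, $Z'Z=I$, and $Z'G=0$.

**Proof of Theorem 3:** Two strictly increasing functions of $U$ have positive covariance, so $g_s^{0\prime}\Sigma g_t^0>0$. Hence the truth has a feasible representative with $g_t=\Sigma^{1/2}g_t^0$. Compare the minimizer with this representative. The first three terms of (C.1) are $O_p(N^{-1/4})$, and $(F,S_1,S_2)$ lies in a fixed compact set with probability tending to one.

Consider any feasible point at which the population versions of these three terms vanish. Lemma C.1(b) gives $g_t=\pm Ag_t^0$. The equations $\|g_t\|^2=v_t$ give $A'A=\Sigma$, and then $g_s'g_t\ge0$ forces all signs to agree. Thus $\operatorname{col}G=\operatorname{col}G^0$. Moreover, $\operatorname{col}F$ contains $\operatorname{col}G^0+\operatorname{col}\Gamma_1$, which equals $\operatorname{col}F^0$ because $Eaa'$ is positive definite. So $\vartheta(F)=\vartheta(F^0)$, and compactness shows that the pilot is consistent.

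Next, $(I-P_{\tilde G^{[2]}})\Gamma_2=O_p(N^{-1/4})$. By Lemma C.1(a), $P_{\tilde G}-P_{G^0}=O_p(N^{-1/4})$. Then $(I-P_{\tilde F})[G^0\;\Gamma_1]=O_p(N^{-1/4})$, which gives the same rate for $P_{\tilde F}$. The normalized factors are locally smooth functions of $\vartheta$, so $\tilde F-F^0=O_p(N^{-1/4})$.

With $\rho=N^{-1/5}$, the search region shrinks to $F^0$ and contains its $N^{-1/3}$-neighborhood with probability tending to one. Lemmas B.2 and C.2 complete the proof. None of the generic properties used depends on $\Pi$. ∎

## D Proof of Proposition 1 and Theorems 2(b) and 4

**Proof of Proposition 1:** Let $v=(v_g,v_z)\in\mathcal V$. In case (a), $v'\mu$ is linear for a spanning set of vectors $\mu$, so $v$ is linear.

In case (c), apply Cramer's rule to the equations with $p\ge2$. It shows that $v_g$ is a rational function of $g$, homogeneous of degree one, with poles only where the gradients fail to span. A rational function that is not a polynomial has poles along a complex hypersurface. Hence $v_g$ is linear.

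In case (b) with $d\ge2$, the gradients $2\Sigma_\lambda g$ span $\mathbb C^d$ for every $g\ne0$, so (c) applies. If $d=1$, then $gv_g$ is a multiple of $g^2$, and $v_g$ is again linear.

Once $v_g$ is linear, the equations with $p=1$ show that $a'v_z$ is linear almost surely. Since $Eaa'$ is positive definite, $v_z$ is linear. ∎

Let $\mathcal R$ be the space of mean-zero $\phi\in L^2(p_0)$ that are orthogonal to every $s_\nu$. Since $E(\phi s_\nu)=\int\phi\,q_\nu$, every member of $\mathcal R$ is loading-free.

**Lemma D.1.** *Suppose that $s_\delta\perp\mathcal R$, and that the target has derivative $\dot\vartheta\ne0$ in the direction $\delta$. Then the target has no regular estimator.*

*Proof.* The score $s_\delta$ lies in the closed linear span of the $s_\nu$. For every $M>0$, there are therefore positive measures $\nu_+,\nu_-$ with $\|Ms_\delta+s_{\nu_+}-s_{\nu_-}\|_{L^2}\le1/M$.

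Compare the sequences (5) indexed by $(M\delta,\nu_+)$ and $(0,\nu_-)$. By Lemma B.1(ii), the Hellinger affinity of the two samples has a limit of at least $\exp\{-1/(8M^2)\}$. Their total variation distance is thus at most $1/(2M)+o(1)$. Their targets differ by $\{M\dot\vartheta+o(1)\}/\sqrt N$.

The limit law of a regular estimator would therefore be within $1/(2M)$, in total variation, of its translate by $M\dot\vartheta$. This is impossible for large $M$. ∎

**Lemma D.2.** *Let Assumption 1 hold, with $d\ge2$ and $F^0$ generic. For a direction $\delta$ and an order $p$, consider the condition that, almost surely,*
$$\text{some }\dot k_p\in\mathcal H_p\text{ satisfies }\ \dot k_p(f_t^0)=\delta_t'\nabla k_{\lambda,p}(f_t^0)\ \text{ for all }t.\tag{D.1}$$
*Then $s_\delta\perp\mathcal R$ in either of the following cases.*

*(i) Assumption 2(a) holds, and (D.1) holds for all $p$.*

*(ii) $E(X_t^4\mid\lambda)=\infty$ almost surely for all $t$, and (D.1) holds for $p=1$.*

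*Proof.* Let $\phi\in\mathcal R$. For almost every $\lambda$, the function $\phi$ and the scores $\ell_t$ are square-integrable given $\lambda$. Apply Theorem 1 with $P^*$ equal to the conditional law of $X$. For each resulting term $\psi\gamma$, conditional independence and $E(\psi\mid\lambda)=0$ give
$$E\Big(\psi\gamma\sum_t\ell_t'\delta_t\Bigm|\lambda\Big)=E(\gamma\mid\lambda)\,E\Big(\psi\sum_{t\in S}\ell_t'\delta_t\Bigm|\lambda\Big).$$
In case (ii), Fubini's theorem shows that the square-integrable polynomial $\psi$ has degree at most one in each variable. Only first cumulants then enter its expectation.

In both cases, Lemma B.1(i) identifies the last factor with the derivative of $E_{F^0+\epsilon\delta}(\psi\mid\lambda)$ at zero. This expectation is a polynomial in the cumulants of the coordinates. By (D.1), its derivative equals that of the formal expectation under the forms $k_{\lambda,p}+\epsilon\dot k_p$ at $F^0$. The latter expectation vanishes identically, by Lemma A.1(iii). Averaging over $\lambda$ gives $E(\phi s_\delta)=0$. ∎

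**Proof of Theorem 2(b):** By Proposition 1, $d\ge2$. Take a nonlinear $v\in\mathcal V$. It has no poles on $\mathcal F$, by the proof of Lemma B.5. Put $\delta_t=v(f_t^0)$, so that (D.1) holds for all $p$.

Some component of $v$ is linearly independent of the $r$ coordinate functions. For generic $F^0$ and $T>r$, the corresponding column of $\delta$ lies outside $\operatorname{col}F^0$. Hence $P_F$ has a nonzero derivative in the direction $\delta$. Apply Lemmas D.1 and D.2. ∎

**Proof of Theorem 4:** In (a) and (b), take $\delta^z=0$. Since $\int\eta=0$, condition (D.1) holds for $p=1$ with $\dot k_1=0$. The derivative of $P_G$ is nonzero whenever $\delta_t^g$ is not a linear function of $g_t^0$. Such a direction exists because $T>d$. Lemmas D.1 and D.2(ii) now prove (b).

For (a), note that $d(d+3)/2=\bar d+d$. For $p\ge3$,
$$\dim\mathcal H_p\ge\bar d\,(d+2)/3\ge\bar d+d-1\ge T.$$
Any values at the $g_t^0$ can therefore be interpolated, and (D.1) holds automatically.

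For $p=2$, condition (D.1) holds if $g_t^0\delta_t^{g\prime}+\delta_t^gg_t^{0\prime}=\mathsf L(g_t^0g_t^{0\prime})$ for some linear $\mathsf L$. This is no restriction if $T\le\bar d$. Otherwise it imposes $(T-\bar d)\bar d$ linear equations on $Td$ unknowns. Since
$$Td-(T-\bar d)\bar d-d^2=(\bar d-d)(\bar d+d-T)>0,$$
some solution is not linear in $g_t^0$. Lemmas D.1 and D.2(i) prove (a).

For (c), we show that $\mathcal R=\{0\}$ when grid units are allowed. Lemma D.1 then applies. Let $\phi\in\mathcal R$. We claim that, for every $S\subset[T]$,
$$\int\phi(x)\prod_tu_t(x_t)\,dx=0$$
for all bounded, compactly supported $u_t$ such that $\int u_t=0$ for $t\notin S$.

Use induction on $|S|$, and fix the $u_t$ with $t\notin S$. By the claim for the sets $S\setminus\{s\}$, the integral equals $c\prod_{s\in S}\int u_s$ for a constant $c$. This is also true, trivially, for $S=\emptyset$.

Take $\lambda_k=(c_ke',0)'$, where $e\in\mathcal C$ and $c_1<\dots<c_K$ are so large that each fixed $u_t$ is supported below $\lambda_1'f_t^0$. Choose a grid unit with these loadings whose densities $q_t$ are bounded below on those supports. For small $\epsilon_t$, replacing $q_t$ by $q_t+\epsilon_tu_t$ for $t\notin S$ gives another grid unit, under which $\phi$ has mean zero. The coefficient of $\prod_{t\notin S}\epsilon_t$ in this mean is $c$, so $c=0$.

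This proves the claim. The case $S=[T]$ gives $\phi=0$ almost everywhere. ∎
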